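\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\p}{\partial}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TOP}{\overset{P}\to}
\newcommand{\TOD}{\overset{d}\to}

\title{Inconsistency of Gaussian Quasi-Likelihood Estimation for Nonsynchronously Observed L\'evy Driven SDEs,\\ and the Lag that Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}

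\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider a two-dimensional ergodic L\'evy driven stochastic differential equation with state-dependent coefficients, observed nonsynchronously at high frequency up to a time $T_n\to\infty$.
Gaussian quasi-likelihood estimation is known to work for synchronous sampling, for diffusions, and for constant coefficients.
We show that it can fail outside these three cases.
We identify the limits of the quasi-likelihoods and prove that the estimator is consistent in every model if and only if the noise is Brownian or the sampling is asymptotically synchronous.
The bias is removed by evaluating the coefficients at observations that are $\ell_n$ sampling steps old.
The resulting estimator is consistent when $\ell_n\to\infty$, and asymptotically normal at rate $\sqrt{T_n}$ when $\ell_n$ exceeds an explicit multiple of $\log T_n$.
The logarithmic order is necessary for independent renewal sampling. The constants are sharp for alternating sampling, where the drift needs twice the lag of the scale.

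\section{Introduction}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$, consider a stationary solution $X=(X^1,X^2)$ of
\begin{equation}\label{sde}
dX_t=A(X_t,\alpha_0)dt+C(X_{t-},\gamma_0)dJ_t .
\end{equation}
Here $J$ is a two-dimensional L\'evy process with L\'evy measure $\nu$ and Gaussian covariance $\Lambda$, either of which may vanish.
The parameter $\theta_0=(\alpha_0,\gamma_0)$ lies in a product $\Theta=\Theta_\alpha\times\Theta_\gamma$ of bounded convex domains.
The two components are recorded on $[0,T_n]$ at different times, with spacings of order $h_n$, where $h_n\to0$ and $T_n=nh_n\to\infty$.
We ask whether the Gaussian quasi-likelihood recovers $\theta_0$ from these data.

The problem has three features: jumps, state dependence and nonsynchronicity. The answer is known to be positive for any two of them.
For synchronous observations of \eqref{sde}, asymptotic normality was proved by Masuda~\cite{mas13} and Masuda and Uehara~\cite{mas-ueh17}.
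For nonsynchronously observed diffusions on a fixed interval, Ogihara and Yoshida~\cite{ogi-yos14} built a quasi-likelihood by evaluating the coefficients at the latest available observations, and proved asymptotic mixed normality.
Ogihara~\cite{ogi23} treated $T_n\to\infty$ with nonrandom coefficients. He noted that random coefficients make the weights of the quasi-likelihood depend on the future, and left that case open.
Ogihara and Uehara~\cite{ogi-ueh26} recently joined the two approaches and proved $\sqrt{T_n}$-asymptotic normality for pure-jump $J$, when $A$ and $C$ do not depend on the state.
On the nonparametric side, the estimator of Hayashi and Yoshida~\cite{hay-yos05} remains consistent for the quadratic covariation in the presence of jumps (Bibinger and Vetter~\cite{bib-vet15}).
We know of no result on the quasi-likelihood when all three features are present.

In this paper, we show that the answer is then negative.
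For every nonzero $\nu$ and every nonsynchronous scheme in our class, there is a smooth identifiable model in which the scale estimator is inconsistent.
In that model the data come from an Ornstein--Uhlenbeck process with constant correlation, and the estimator reports a state-dependent correlation that is not there.
The drift estimator can be inconsistent even if $C$ is constant and known.
We then prove that using \emph{older} observations in the coefficients restores asymptotic normality, and we determine how old they have to be.

The cause is the following. Under nonsynchronous sampling, the inverse covariance matrix links each increment to later ones through a chain of overlapping intervals.
The coefficients attached to the later intervals are evaluated after a given jump has been observed, so the weight of the jump depends on the jump itself.
For a continuous path this dependence disappears in the limit. For a jump it does not.

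Related effects are known for generalized least squares with predetermined regressors (Hayashi and Sims~\cite{hay-sim83}) and for estimating equations with a nondiagonal working covariance (Pepe and Anderson~\cite{pep-and94}).
Here the contribution of second moments cancels exactly, and the bias comes from terms of order three and higher in the jump size.
Making weights predictable by shifting or freezing their argument is also a familiar device; see Gloter~\cite{glo06} and Ogihara~\cite{ogi18}.
What is new is that the unmodified estimator fails, and the exact amount of shifting that it needs.

Section~\ref{sec-main} defines the estimators and states the main theorems.
Section~\ref{sec-nec} shows that the conditions on the lag are necessary.
All proofs are in Section~\ref{sec-proofs}.

\section{Main results}\label{sec-main}

We describe the sampling in units of $h_n$. Fix $0<\underline\zeta\le\bar\zeta$ and $0<\zeta_*\le\bar\zeta$.
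A \emph{configuration} is a pair $\omega=(\omega^1,\omega^2)$ of doubly infinite increasing sequences whose gaps lie in $[\underline\zeta,\bar\zeta]$.
The intervals between consecutive points of $\omega^1$ and of $\omega^2$ are listed together as $I_i=(s_i,s_i']$, and $\psi(i)\in\{1,2\}$ is the component to which $I_i$ belongs.
We require $|s_i-s_j|\le\zeta_*$ whenever $I_i\cap I_j\ne\emptyset$. This is automatic for $\zeta_*=\bar\zeta$.
For a \emph{lag} $\ell\in\mathbb Z_+$ and $m\in\{1,2\}$, let
\[
\tau_i^m=\max\{s\in\omega^m;\ s\le s_i-\ell\}.
\]
Let $C^1,C^2$ be the rows of $C$. Given a state $x_i\in\R^2$ for each interval, write $\bx=(x_i)_i$ and
\[
[K(\bx,\gamma)]_{ij}=|I_i\cap I_j|\,C^{\psi(i)}(x_i,\gamma)\cdot C^{\psi(j)}(x_j,\gamma),
\qquad [a(\bx,\alpha)]_i=|I_i|A^{\psi(i)}(x_i,\alpha).
\]

Let $\Pi$ be a random configuration independent of $\mathcal F_\infty$. We observe $X^m$ at the times $h_n\Pi^m\cap[0,T_n]$.
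Choose lags $\ell_n\in\mathbb Z_+$, and assume throughout that
\[
T_n\to\infty,\qquad \delta_n:=(1+\ell_n)h_n\to0 .
\]
With $\omega=\Pi$ and $\ell=\ell_n$, let $\V_n=\{i;\ \tau_i^1\wedge\tau_i^2\ge0,\ s_i'\le n\}$, and for $i\in\V_n$ set
\[
[\Delta X]_i=X^{\psi(i)}_{h_ns_i'}-X^{\psi(i)}_{h_ns_i},\qquad \hat X_i=(X^1_{h_n\tau_i^1},X^2_{h_n\tau_i^2}).
\]
Let $K_n(\gamma)$ and $a_n(\alpha)$ be $K(\hat X,\gamma)$ and $a(\hat X,\alpha)$ with indices in $\V_n$, and let $S_n=h_nK_n$. The quasi-log-likelihoods are
\begin{align*}
\HH_n^1(\gamma)&=-\tfrac12\Delta X^\top S_n^{-1}(\gamma)\Delta X-\tfrac12\log\det S_n(\gamma),\\
\HH_n^2(\alpha,\gamma)&=-\tfrac12(\Delta X-h_na_n(\alpha))^\top S_n^{-1}(\gamma)(\Delta X-h_na_n(\alpha)).
\end{align*}
The estimator $\hat\gamma_n$ maximizes $\HH_n^1$ on $\bar\Theta_\gamma$, and $\hat\alpha_n$ maximizes $\HH_n^2(\cdot,\hat\gamma_n)$ on $\bar\Theta_\alpha$. Either parameter may be absent.
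The standard choice is $\ell_n=0$. Then $\HH^1_n$ is the function of \cite{ogi-yos14} up to an additive constant, and $\HH_n^1,\HH_n^2$ reduce to those of \cite{ogi-ueh26} for state-free coefficients.

Write $\Sigma=CC^\top$, and let $A_0,C_0,\Sigma_0$ denote the coefficients at $\theta_0$.

\begin{description}
\item[Assumption (A1).] $J_1$ has mean zero, covariance $I$, and moments of all orders.
\item[Assumption (A2).] $A$ and $C$ are smooth on $\R^2\times\bar\Theta$. The functions $C$ and $\p_xA$ are bounded, together with all their derivatives. The norms $|C^1|,|C^2|$ are bounded away from zero, and $\sup_\gamma\bar\rho(\gamma)<1$, where
\[
\bar\rho(\gamma)=\sup_{x,y}\frac{|C^1(x,\gamma)\cdot C^2(y,\gamma)|}{|C^1(x,\gamma)||C^2(y,\gamma)|}.
\]
\item[Assumption (A3).] $X$ is stationary, its marginal law $\pi$ has moments of all orders, and ${\rm Cov}(f(X_0),g(X_t))\to0$ as $t\to\infty$ for bounded Lipschitz $f,g$.
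\item[Assumption (A4).] There is a law $Q$ on configurations such that $n^{-1}\int_0^nf(\Pi-s)ds\TOP\int fdQ$ for every bounded measurable $f$ that is \emph{local}, that is, depends only on the points in a bounded window.
\item[Assumption (A5).] For some $c>0$ and all $\theta$,
\[
\int|\Sigma(x,\gamma)-\Sigma_0(x)|^2\pi(dx)\ge c|\gamma-\gamma_0|^2,\qquad \int|A(x,\alpha)-A_0(x)|^2\pi(dx)\ge c|\alpha-\alpha_0|^2 .
\]
\end{description}

By a \emph{model} we mean a choice of $(A,C,\Theta,\theta_0)$ satisfying (A2), (A3) and (A5).
The law $Q$ in (A4) is necessarily shift invariant. The assumption holds for periodic schemes and for stationary ergodic schemes.
It also holds for the renewal schemes of Assumption (R) in \cite{ogi-ueh26}, in which $\Pi^1,\Pi^2$ are independent and the gap laws have absolutely continuous components.
Indeed, such a renewal process can be coupled to agree with its stationary version from a finite time on \cite[Chapter VII]{asm03}, and that version is mixing.
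As in (R), the bounds on the gaps exclude Poisson sampling.

\medskip
The limits are described by a path that stays at $x$ before time $0$ and at $x+\xi$ from time $0$ on.
Its increments are $[\chi(\xi)]_i=\xi_{\psi(i)}1_{\{0\in I_i\}}$, and the states inserted in the coefficients are
\[
\bx^\ell=(x+\PP_i^\ell\xi)_i,\qquad \PP_i^\ell={\rm diag}(1_{\{\tau_i^1\ge0\}},1_{\{\tau_i^2\ge0\}}),\qquad \PP_i^\infty=0 .
\]
For $\ell\le\infty$, define functions of $(\omega,x,\xi,\theta)$ by
\[
\Psi_\ell^1=\chi(\xi)^\top K(\bx^\ell,\gamma)^{-1}\chi(\xi),\qquad
\Psi_\ell^2=a(\bx^\ell,\alpha)^\top K(\bx^\ell,\gamma)^{-1}\chi(\xi),\qquad R_\ell^k=\Psi^k_\ell-\Psi^k_\infty .
\]
The infinite matrix $K$ is invertible, and the sums converge, by Lemma~\ref{lem-decay}.
For a symmetric $2\times2$ matrix $H$, let $K[H]=(|I_i\cap I_j|H_{\psi(i)\psi(j)})_{ij}$.
For positive definite $\Sigma$, let $W(\omega,\Sigma)$ be the $2\times2$ submatrix of $K[\Sigma]^{-1}$ at the two intervals containing $0$, and let $\bar W=\int WdQ$.
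The vector $\bw=([\Sigma^{-1}A]_{\psi(i)})_i$ solves $K[\Sigma]\bw=(|I_i|A^{\psi(i)})_i$. Hence, with $A=A(x,\alpha)$ and $\Sigma=\Sigma(x,\gamma)$,
\begin{equation}\label{psi-inf}
\Psi^1_\infty=\xi^\top W(\omega,\Sigma)\xi,\qquad \Psi_\infty^2=A^\top\Sigma^{-1}\xi .
\end{equation}
The generator of $X$ at $x$ acts on functions of $\xi$ by
\[
\LL_x\Psi=\p_\xi\Psi(0)\cdot A_0+\tfrac12\tr\big(\p_\xi^2\Psi(0)C_0\Lambda C_0^\top\big)+\int\{\Psi(C_0z)-\Psi(0)-\p_\xi\Psi(0)\cdot C_0z\}\nu(dz),
\]
with $A_0,C_0$ evaluated at $x$. Set
\[
B_\ell^k(\theta)=\iint\LL_xR_\ell^k\,Q(d\omega)\pi(dx),\qquad
D(\Sigma',\Sigma)=\frac12\int_0^1\tr\big[\{\bar W(\Sigma)-\bar W(\Sigma+t(\Sigma'-\Sigma))\}(\Sigma'-\Sigma)\big]dt,
\]
and
\begin{align*}
\Y_\ell^1(\gamma)&=-\int D(\Sigma_0(x),\Sigma(x,\gamma))\pi(dx)-\tfrac12B_\ell^1(\gamma),\\
\Y_\ell^2(\theta)&=-\frac12\int(A-A_0)^\top\Sigma^{-1}(A-A_0)\,d\pi+B_\ell^2(\theta).
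\end{align*}
The first terms are the contrasts suggested by the constant-coefficient theory. The terms $B_\ell^k$ are new, and $B_\infty^k=0$.

\begin{theorem}\label{thm-limit}
Assume (A1)--(A5) and $\ell_n\to\ell\in\mathbb Z_+\cup\{\infty\}$. Then, for every $k\ge1$,
\[
\sup_\gamma|n^{-1}\p_\gamma^k\HH_n^1-\p_\gamma^k\Y_\ell^1|+\sup_\theta|T_n^{-1}\p_\alpha^k\HH_n^2-\p_\alpha^k\Y_\ell^2|\TOP0 .
\]
If $B^1_\ell\equiv0$ and $B^2_\ell(\cdot,\gamma_0)\equiv0$, in particular if $\ell=\infty$, then $(\hat\alpha_n,\hat\gamma_n)\TOP\theta_0$.
\end{theorem}

Join two intervals when they overlap, and let $\mathcal C(\omega)$ be the connected component of the intervals containing $0$.
We say that the scheme \emph{has feedback at lag $\ell$} if
\[
Q(\PP_i^\ell\ne0\text{ for some }i\in\mathcal C)>0 .
\]

\begin{theorem}\label{thm-dich}
Assume (A1) and (A4), and let $\ell_n\equiv\ell<\infty$.
\begin{enumerate}
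\item[(i)] If $\nu=0$, or if there is no feedback at lag $\ell$, then $(\hat\alpha_n,\hat\gamma_n)$ is consistent in every model.
\item[(ii)] Otherwise, there are a model with constant $C_0$ and an $\epsilon>0$ such that $P(|\hat\gamma_n-\gamma_0|>\epsilon)\to1$.
\item[(iii)] There is feedback at lag $0$ if and only if $Q(\omega^1=\omega^2)<1$. If $Q(\omega^1\cap\omega^2=\emptyset)>0$, there is feedback at every lag.
\end{enumerate}
\end{theorem}

Thus the standard estimator is consistent in every model exactly when $J$ is a Brownian motion or $Q$ is synchronous.
For independent renewal sampling, no fixed lag suffices.

We turn to the limit distribution. Let
\[
q(\rho)=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad \lambda=\frac1{\zeta_*}\log\frac1{q(\bar\rho(\gamma_0))}\in(0,\infty].
\]
Let $\II_\gamma=-\p_\gamma^2\Y^1_\infty(\gamma_0)$ and $\II_\alpha=\int\p_\alpha A^\top\Sigma_0^{-1}\p_\alpha A\,d\pi$ at $\alpha_0$.
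Let $\mathcal S_1=-\frac12\p_\gamma\Psi^1_\infty$ and $\mathcal S_2=\p_\alpha\Psi^2_\infty$, evaluated at $(\omega,x,C_0(x)z,\theta_0)$. With integrals against $Q\otimes\pi\otimes\nu$, put
\[
\Gamma_1=\begin{pmatrix}\int\mathcal S_1\mathcal S_1^\top&\int\mathcal S_1\mathcal S_2^\top\\ \int\mathcal S_2\mathcal S_1^\top&\II_\alpha\end{pmatrix},\qquad
\Gamma_2=\begin{pmatrix}\II_\gamma&0\\0&\II_\alpha\end{pmatrix}.
\]

\begin{theorem}\label{thm-clt}
Assume (A1)--(A5) and $nh_n^2(1+\ell_n)\to0$. If $\liminf_n\ell_n/\log T_n>1/(2\lambda)$, then
\[
\sqrt{T_n}\binom{\hat\gamma_n-\gamma_0}{\hat\alpha_n-\alpha_0}\TOD N(0,\Gamma_2^{-1}\Gamma_1\Gamma_2^{-1}).
\]
The convergence of the first component holds as soon as $\liminf_n\ell_n/\log T_n>1/(4\lambda)$.
\end{theorem}

The limit does not depend on the lag, so $\lambda$ need not be known. For example, $\ell_n=\lceil(\log T_n)^2\rceil$ works in every model when $nh_n^2(\log T_n)^2\to0$.
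The cost is a logarithmic factor in the usual condition $nh_n^2\to0$. We make no claim of efficiency.

\section{Necessary conditions for the lag}\label{sec-nec}

We use two models. In both, the true parameter is $0$ and $X$ is the stationary Ornstein--Uhlenbeck process
\[
dX_t=-X_tdt+C_0dJ_t,\qquad \Sigma_0=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad0<\rho<1 .
\]
This process satisfies (A3). Its law $\pi$ is infinitely divisible, so the characteristic function $\hat\pi$ has no zeros.

\begin{description}
\item[Model (M1).] The drift is known, $\Theta_\gamma$ is a small interval around $0$, and
\[
C(x,\gamma)=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{pmatrix}O,\qquad
\vartheta=\tfrac12\arcsin\rho+\gamma g(x),\qquad g(x)=\cos(v\cdot x-\arg\hat\pi(v)),
\]
for a fixed rotation $O$ and a fixed $v\in\R^2$.
\item[Model (M2).] The matrix $C\equiv C_0$ is known, and $A(x,\alpha)=-x+\alpha f(x)$, where $f:\R^2\to\R^2$ is smooth with bounded derivatives and $\int|f|^2d\pi>0$.
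\end{description}
Both satisfy (A2) and (A5). For (M1), note that $C^1(x)\cdot C^2(y)=\sin(\vartheta(x)+\vartheta(y))$ and $\int gd\pi=|\hat\pi(v)|>0$.

First consider the alternating scheme $\Pi^1=\mathbb Z$, $\Pi^2=\mathbb Z+\frac12$. Here $\zeta_*=\frac12$, so $e^{-\lambda}=q^2$ with $q=q(\rho)$.

\begin{proposition}\label{prop-alt}
Assume (A1), $\nu\ne0$ and alternating sampling. One can choose $(O,v)$ in (M1), and for every $C_0$ one can choose $f$ in (M2), so that the following holds with constants $b_1,b_2\ne0$.
\begin{enumerate}
\item[(i)] If $\ell_n\equiv\ell$ and $b_2\in\Theta_\alpha$, then $\hat\alpha_n\TOP b_2e^{-\lambda\ell}$ in (M2).
\item[(ii)] If $\ell_n\to\infty$ and $nh_n^2\ell_n\to0$, then, in (M1) and (M2) respectively,
\[
\sqrt{T_n}\hat\gamma_n=Z_n+(b_1+o_p(1))\sqrt{T_n}e^{-2\lambda\ell_n},\qquad
\sqrt{T_n}\hat\alpha_n=Z_n'+(b_2+o_p(1))\sqrt{T_n}e^{-\lambda\ell_n},
\]
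where $Z_n$ and $Z_n'$ have the centered normal limits of Theorem~\ref{thm-clt}.
\end{enumerate}
\end{proposition}

In (ii), the centered normal limit therefore holds for $\hat\gamma_n$ if and only if $\ell_n-\log T_n/(4\lambda)\to\infty$, and for $\hat\alpha_n$ if and only if $\ell_n-\log T_n/(2\lambda)\to\infty$.
Neither constant in Theorem~\ref{thm-clt} can be lowered.

In (M2), $S_n$ is exactly the matrix used in \cite{ogi-ueh26}, and $\HH_n^2$ is quadratic in $\alpha$.
A one-step estimator of the kind used there thus has the limit in (i), whatever the initial estimator.
When $\Lambda=0$ and $f(x)=(\phi(x_1),0)$, the proof gives
\begin{equation}\label{b2}
b_2=-\frac{q}{2\int\phi(x_1)^2\pi(dx)}\iint(\xi_2-\rho\xi_1)\{\phi(x_1+\xi_1)-\phi(x_1)\}\nu_0(d\xi)\pi(dx),
\end{equation}
where $\nu_0$ denotes the image of $\nu$ under $C_0$. This vanishes for linear $\phi$, so the bias is an effect of nonlinearity.

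The next result shows that the order $\log T_n$ is also needed for random schemes, including those satisfying (R) of \cite{ogi-ueh26}.

\begin{proposition}\label{prop-ren}
Assume (A1) and $\Lambda=0$. Suppose that $\Pi$ agrees, from a finite random time on, with a stationary ergodic configuration whose components are independent.
Then, in (M1) with any $O$ and almost every $v$, there is $c>0$ such that $\sqrt{T_n}\hat\gamma_n\TOP\infty$ whenever $\ell_n\to\infty$, $nh_n^2\ell_n\to0$ and $\ell_n\le c\log T_n$.
\end{proposition}

\section{Proofs}\label{sec-proofs}

\subsection{Preparation}

We use the following conventions.
\begin{itemize}
\item $\Pi$ is added to $\mathcal F_0$, and $\|\cdot\|_2$ is the $L^2$ norm given $\Pi$. We take $n$ so large that $\delta_n\le1\le T_n$.
\item The constants in $\lesssim$ do not depend on $n,\ell,\omega,\theta$, the states or the indices.
\item $J^c$ is the Gaussian part of $J$, and $\tilde N$ is its compensated jump measure.
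\item Fix $\bar\rho\in(0,1)$ with $\bar\rho\ge\sup_\gamma\bar\rho(\gamma)$, and $0<\mu<\bar\lambda:=\zeta_*^{-1}\log(1/q(\bar\rho))$. Put $e_{ij}=e^{-\mu|s_i-s_j|}$.
\item For a set $\V$ of indices, $K_\V^{-1}$ is the inverse of the restriction of $K$ to $\V$, extended by zero.
\item Stochastic integrals that depend on $\theta$ are taken in the Hilbert spaces $W^{k,2}(\Theta)$. By Sobolev's inequality, an $L^2$ bound that holds for every $\theta$-derivative, uniformly in $\theta$, then also holds for the supremum over $\theta$. The same is true of $L^2$ convergence under such a bound.
\end{itemize}

\begin{lemma}\label{lem-decay}
Let $\p$ be a composition, possibly empty, of derivatives in $\gamma$ and of directional derivatives in $\bx$ along sequences bounded by one. Uniformly in $\V$,
\begin{align}
|[\p K_\V^{-1}(\bx)]_{ij}|&\lesssim e_{ij},\label{d1}\\
|[\p K_\V^{-1}(\bx)-\p K_\V^{-1}(\bx')]_{ij}|&\lesssim\sum_{r\in\V}e_{ir}e_{rj}|x_r-x_r'|,\label{d2}\\
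|[\p K_\V^{-1}(\bx)-\p K^{-1}(\bx)]_{ij}|&\lesssim\sum_{r\notin\V}e_{ir}e_{rj}.\label{d3}
\end{align}
If one of the directions in $\p$ is supported on $\{r;s_r\ge s\}$, then
\begin{equation}\label{d4}
|[\p K_\V^{-1}(\bx)]_{ij}|\lesssim\sum_{r;\,s_r\ge s}e_{ir}e_{rj}.
\end{equation}
\end{lemma}

\begin{proof}
Write the restriction of $K$ as $\mathcal D^{1/2}(I+U)\mathcal D^{1/2}$, where $\mathcal D$ is its diagonal. The entries of $\mathcal D$ are bounded above and below.
Since $\sum_j|U_{ij}||I_j|^{1/2}\le\bar\rho|I_i|^{1/2}$, Schur's test gives $\|U\|\le\bar\rho$ (compare \cite[Lemma 2]{ogi-yos14}).
We now follow the polynomial approximation idea of Demko, Moss and Smith~\cite{dem-etal84}. With the Chebyshev polynomials $\mathsf T_k$, the Poisson kernel identity gives
\[
(I+U)^{-1}=(1-\bar\rho^2)^{-1/2}\Big\{I+2\sum_{k\ge1}(-q(\bar\rho))^k\,\mathsf T_k(U/\bar\rho)\Big\}.
\]
Here $\|\mathsf T_k(U/\bar\rho)\|\le1$, and its $(i,j)$ entry vanishes if $|s_i-s_j|>k\zeta_*$. Thus $|[K_\V^{-1}]_{ij}|\lesssim e^{-\bar\lambda|s_i-s_j|}$.

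Each $\p K_\V^{-1}$ is a finite sum of products of $K_\V^{-1}$ and derivatives of $K$, which are banded with bounded entries.
A unit time interval contains boundedly many $s_i$, so matrices that decay at every rate below $\bar\lambda$ are closed under products. This proves \eqref{d1}.

For \eqref{d2}, apply Leibniz's rule and \eqref{d1} to
\[
K_\V^{-1}(\bx)-K_\V^{-1}(\bx')=K_\V^{-1}(\bx)\{K(\bx')-K(\bx)\}K_\V^{-1}(\bx').
\]
For \eqref{d3} with $i,j\in\V$, do the same with
\[
[K_\V^{-1}-K^{-1}]_{ij}=\sum_{r'\in\V,\,r\notin\V}[K_\V^{-1}]_{ir'}K_{r'r}[K^{-1}]_{rj}.
\]
If $i$ or $j$ is not in $\V$, then \eqref{d3} follows from \eqref{d1}. Difference quotients in \eqref{d2} give \eqref{d4}.
\end{proof}

The vector $\chi(\xi)$ is supported on two intervals containing $0$, and $\PP_r^\ell\ne0$ implies $s_r\ge\ell$.
Hence \eqref{d1}, \eqref{d2} and \eqref{d4} show that, for every derivative $\p$ in $(x,\xi,\theta)$,
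\begin{equation}\label{psi-bd}
|\p\Psi_\ell^k|+e^{2\mu\ell}|\p R_\ell^1|+e^{\mu\ell}|\p R_\ell^2|\lesssim(1+|x|+|\xi|)^3,
\end{equation}
where the last two terms are omitted if $\ell=\infty$.
The exponents differ because both $i$ and $j$ in \eqref{d2} and \eqref{d4} are near $0$ for $R^1_\ell$, while for $R^2_\ell$ only $j$ is, and $i$ is summed.

\begin{lemma}\label{lem-lln}
Suppose that $|f(\omega,x)|+|\p_xf(\omega,x)|\lesssim(1+|x|)^p$ for some $p$, and that $\bar f=\int f(\cdot,x)\pi(dx)$ is a uniform limit of bounded local functions. Then
\[
\frac1{T_n}\int_0^{T_n}f(\Pi-t/h_n,X_t)dt\to\iint f\,dQ\,d\pi\quad\text{in }L^2(P).
\]
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\{f(\omega,\cdot)\}_\omega$ is relatively compact in $L^2(\pi)$.
The decay in (A3) extends to $L^2(\pi)$ by density, uniformly on compact sets. Therefore
$\sup_{\omega,\omega'}|{\rm Cov}(f(\omega,X_0),f(\omega',X_t))|\to0$, and the variance of the average given $\Pi$ tends to $0$ uniformly.
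The conditional mean is $n^{-1}\int_0^n\bar f(\Pi-s)ds$, which is bounded and converges by (A4).
\end{proof}

We apply this lemma only to functions built from $W$, or from $\Psi_\ell^k$ with fixed $\ell$.
For them, \eqref{d3} with $\V=\{i;|s_i|\le N\}$ and $N\to\infty$ supplies the local approximations.

\begin{lemma}\label{lem-W}
For every $\omega$, $i$ and positive definite $\Sigma$,
\begin{equation}\label{W-id}
\int_{I_i}[W(\omega-s,\Sigma)\Sigma]_{\psi(i)\psi(i)}ds=1 .
\end{equation}
On compact sets of positive definite matrices, $D(\Sigma',\Sigma)\gtrsim|\Sigma'-\Sigma|^2$. If $\p_H$ is the derivative in $\Sigma$ in a symmetric direction $H$, then
\begin{equation}\label{D-der}
2\p_HD(\Sigma',\Sigma)=\tr(\p_H\bar W(\Sigma)\Sigma')+\tr(\bar W(\Sigma)H).
\end{equation}
\end{lemma}

\begin{proof}
The integral in \eqref{W-id} equals $[K[\Sigma]^{-1}K[\Sigma]]_{ii}$.
Summing over $i$ and using (A4), we see that $\tr(\bar W(\Sigma)\Sigma)$ is the limiting number of intervals per unit time. It does not depend on $\Sigma$.

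Let $F=K[\Sigma]_{\V_n}^{-1}$. Then
\[
\tr(FK[H'])=\int_0^n\sum_{i,j;\,s\in I_i\cap I_j}F_{ij}H'_{\psi(i)\psi(j)}\,ds .
\]
Differentiate this identity. Lemma~\ref{lem-decay}, applied with $C=\Sigma^{1/2}$ and $\Sigma$ as the parameter, and (A4) give
\[
n^{-1}\tr(FK[H]FK[H'])\TOP-\tr(\p_H\bar W(\Sigma)H').
\]
The left side is symmetric in $H,H'$. For $H=H'$ it is $\gtrsim n^{-1}\sum_{i,j\in\V_n}K[H]_{ij}^2\gtrsim|H|^2$.
The last step is the Cauchy--Schwarz inequality: for each pair of components there are $O(n)$ overlapping pairs, with total overlap $n-o(n)$.
Hence $\bar W$ is the gradient of a function $L$ that is strongly concave on compact convex sets, and
\[
2D(\Sigma',\Sigma)=L(\Sigma)-L(\Sigma')+\tr(\bar W(\Sigma)\Sigma')-\tr(\bar W(\Sigma)\Sigma).
\]
The remaining assertions follow.
\end{proof}

\subsection{Stochastic expansion of the quasi-likelihoods}

For a predictable field $\Phi_t(\xi)$, define
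\begin{align*}
\MM_n[\Phi]&=\int_0^{T_n}\p_\xi\Phi_t(0)\cdot C_0(X_{t-})dJ^c_t+\int_0^{T_n}\!\!\int\{\Phi_t(C_0(X_{t-})z)-\Phi_t(0)\}\tilde N(dt,dz),\\
\JJ_n[\Phi]&=\int_0^{T_n}\LL_{X_{t-}}\Phi_t\,dt+\MM_n[\Phi].
\end{align*}
If $|\p_\xi\Phi_t|+|\p_\xi^2\Phi_t|\le\eta_t(1+|\xi|)^3$, then Taylor's formula and the It\^o isometry give
\begin{equation}\label{J-bd}
\|\MM_n[\Phi]\|_2^2\lesssim\int_0^{T_n}\|\eta_t\|_2^2dt,\qquad
\|\JJ_n[\Phi]-\MM_n[\Phi]\|_2\lesssim\int_0^{T_n}\|(1+|X_t|)\eta_t\|_2dt .
\end{equation}
Inside $\JJ_n$, $\MM_n$ or a time integral, a function of $(\omega,x)$ is evaluated at $(\Pi-t/h_n,X_{t-})$.

\begin{proposition}\label{prop-exp}
Assume (A1)--(A3). The supremum over $\theta$ of each of the following differences, and of each of its $\theta$-derivatives, is $O_p(T_n\sqrt{\delta_n})$:
\begin{align*}
&\Delta X^\top K_n^{-1}\Delta X-\JJ_n[\Psi^1_{\ell_n}],
&&a_n^\top K_n^{-1}\Delta X-\JJ_n[\Psi^2_{\ell_n}],\\
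&h_n\p_\gamma\log\det K_n-\int_0^{T_n}\tr(W\p_\gamma\Sigma)dt,
&&h_na_n^\top K_n^{-1}a_n-\int_0^{T_n}A^\top\Sigma^{-1}A\,dt .
\end{align*}
\end{proposition}

\begin{proof}
All bounds below also hold for $\theta$-derivatives, so it suffices to bound $\|\cdot\|_2$ for fixed $\theta$.

\emph{Step 1: two error processes.} For $p\ge0$ and $k\ge2$,
\[
E[(1+|X_t|)^p|X_{t'}-X_t|^k]\lesssim|t'-t| .
\]
For $|t'-t|\ge1$ this follows from stationarity. For $t\le t'\le t+1$, use the Burkholder and Kunita inequalities \cite[Section 4.4]{app09} conditionally on $\mathcal F_t$, and H\"older's inequality for the drift.
The case $t'<t$ reduces to this one by $|X_t|\le|X_{t'}|+|X_t-X_{t'}|$.
Writing $s=t/h_n$, let
\[
\epsilon_t=\sum_{i\in\V_n}e^{-\mu|s_i-s|/2}\sum_{u\in\{s_i,s_i',\tau_i^1,\tau_i^2\}}|X_{h_nu}-X_{t-}|,\qquad
\epsilon'_t=\sum_{r\notin\V_n}e^{-\mu|s_r-s|}.
\]
In the inner sum, $|h_nu-t|\le h_n(|s_i-s|+\ell_n+\bar\zeta)$. Also, $r\notin\V_n$ implies $s_r<\ell_n+\bar\zeta$ or $s_r>n-\bar\zeta$. With Jensen's inequality we get
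\begin{equation}\label{eps-bd}
E[(1+|X_t|)^p\epsilon_t^k\mid\Pi]\lesssim\delta_n\quad(k\ge2),\qquad \epsilon_t'\lesssim1,\qquad\int_0^{T_n}\epsilon_t'dt\lesssim\delta_n .
\end{equation}

\emph{Step 2: It\^o's formula.} Let $F$ be $\Delta X^\top K_n^{-1}\Delta X$ or $a_n^\top K_n^{-1}\Delta X$.
It is a smooth function of the finitely many observations $X^m_{h_nu}$, and it vanishes on constant paths.
Apply It\^o's formula to this function of the semimartingale $(X^m_{t\wedge h_nu})_{m,u}$; this is the elementary case of Dupire's functional It\^o formula~\cite{dup19}.
We obtain $F=\JJ_n[\Phi]$, where $\Phi_t(\xi)$ is the value of $F$ on the path that follows $X$ before $t$ and equals $X_{t-}+\xi$ from $t$ on. The field $\Phi$ is predictable.

Put $x=X_{t-}$, and take $\chi=\chi(\xi)$ and $\PP_i=\PP_i^{\ell_n}$ for the configuration $\Pi-s$.
This path has increments $\bd+\chi$ and inserted states $x+y_i+\PP_i\xi$, where $\bd=(d_i)$ and $(y_i)$ do not depend on $\xi$, and
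\[
\sum_{i\in\V_n}e^{-\mu|s_i-s|/2}(|d_i|+|y_i|)\lesssim\epsilon_t,\qquad d_i=0\ \text{ if }s_i\ge s,\qquad\PP_i=0\ \text{ if }s_i<s .
\]
Let $G$ and $a$ denote $K_{\V_n}^{-1}$ and the drift vector at these states. Let $G^0,a^0,\Phi^0_t$ be the same objects with all $y_i$ and $d_i$ set to $0$.
In the two cases, $\Phi_t-\Phi_t^0$ equals
\[
\bd^\top G\bd+2\chi^\top G\bd+\chi^\top(G-G^0)\chi
\qquad\text{and}\qquad
a^\top G\bd+(a-a^0)^\top G\chi+(a^0)^\top(G-G^0)\chi .
\]
By \eqref{d1} and \eqref{d2}, the four terms containing $\chi$, and their $\xi$-derivatives, are $\lesssim(1+|x|)(1+|\xi|)^2\epsilon_t$.

In the other two terms, a $\xi$-derivative moves only states with $s_r\ge s$, whereas $d_j\ne0$ requires $s_j<s$. For such $r,j$ and any $i$,
\[
e_{ir}e_{rj}\le e^{-\mu(|s_i-s|+|s_r-s|+|s_j-s|)/2}.
\]
Use this with \eqref{d4} when a $\xi$-derivative falls on $G$, and with \eqref{d1} and $r=i$ when it falls on $a_i$.
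The $\xi$-derivatives of positive order of these two terms are then $\lesssim(1+|x|+|\xi|+\epsilon_t)\epsilon_t$.

Finally, by \eqref{d3}, the derivatives of $\Phi_t^0-\Psi^k_{\ell_n}$ are $\lesssim(1+|x|)(1+|\xi|)^2\epsilon_t'$.
So \eqref{J-bd} applies to $\Phi-\Psi^k_{\ell_n}$ with $\eta_t\lesssim(1+|X_{t-}|+\epsilon_t)(\epsilon_t+\epsilon_t')$, and \eqref{eps-bd} gives the first two assertions.

\emph{Step 3: the remaining terms.} With indices in $\V_n$,
\begin{align*}
h_n\p_\gamma\log\det K_n&=\int_0^{T_n}\sum_{i,j;\,s\in I_i\cap I_j}[K_n^{-1}]_{ij}\,\p_\gamma\{C^{\psi(i)}(\hat X_i,\gamma)\cdot C^{\psi(j)}(\hat X_j,\gamma)\}dt,\\
h_na_n^\top K_n^{-1}a_n&=\int_0^{T_n}\sum_{j;\,s\in I_j}A^{\psi(j)}(\hat X_j,\alpha)[K_n^{-1}a_n]_jdt .
\end{align*}
Replace every $\hat X_r$ by $X_{t-}$, and then $\V_n$ by the set of all indices.
By Lemma~\ref{lem-decay}, each integrand changes by $\lesssim(1+|X_{t-}|+\epsilon_t)^2(\epsilon_t+\epsilon_t')$.
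The new integrands are $\tr(W\p_\gamma\Sigma)$ and, by the identity for $\bw$ before \eqref{psi-inf}, $A^\top\Sigma^{-1}A$. We conclude by \eqref{eps-bd}.
\end{proof}

\subsection{Asymptotic behavior of $\hat\gamma_n$ and $\hat\alpha_n$}

\noindent{\bf Proof of Theorem~\ref{thm-limit}.}
By \eqref{psi-inf} and (A1), $\LL_x\Psi^1_\infty=\tr(W\Sigma_0)$ and $\LL_x\Psi^2_\infty=A^\top\Sigma^{-1}A_0$.
Up to a term free of $\alpha$, we have $\HH_n^2=a_n^\top K_n^{-1}\Delta X-\frac12h_na_n^\top K_n^{-1}a_n$.
Proposition~\ref{prop-exp} therefore yields, uniformly in $\theta$ and with all derivatives,
\begin{align}
-2h_n\p_\gamma\HH_n^1&=\int_0^{T_n}\tr(\p_\gamma W\,\Sigma_0+W\p_\gamma\Sigma)dt+\MM_n[\p_\gamma\Psi^1_\infty]+\JJ_n[\p_\gamma R^1_{\ell_n}]+O_p(T_n\sqrt{\delta_n}),\label{sc1}\\
\p_\alpha\HH_n^2&=\int_0^{T_n}\p_\alpha A^\top\Sigma^{-1}(A_0-A)dt+\MM_n[\p_\alpha\Psi^2_\infty]+\JJ_n[\p_\alpha R^2_{\ell_n}]+O_p(T_n\sqrt{\delta_n}).\label{sc2}
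\end{align}
By \eqref{psi-bd} and \eqref{J-bd}, all martingale terms are $O_p(\sqrt{T_n})$, and, in the same uniform sense,
\begin{equation}\label{R-bd}
\JJ_n[R^1_{\ell_n}]=O_p(T_ne^{-2\mu\ell_n}),\qquad\JJ_n[R^2_{\ell_n}]=O_p(T_ne^{-\mu\ell_n}).
\end{equation}
Hence $T_n^{-1}\JJ_n[R^k_{\ell_n}]\to B^k_\ell$, by \eqref{R-bd} if $\ell=\infty$ and by Lemma~\ref{lem-lln} if $\ell<\infty$.
Divide \eqref{sc1} and \eqref{sc2} by $T_n$. Lemma~\ref{lem-lln} and \eqref{D-der} give the stated convergence.

Integrating along segments, we obtain uniform convergence of $n^{-1}\{\HH_n^1(\gamma)-\HH_n^1(\gamma_0)\}$ and of $T_n^{-1}\{\HH_n^2(\alpha,\gamma)-\HH_n^2(\alpha_0,\gamma)\}$.
By Lemma~\ref{lem-W} and (A5),
\begin{equation}\label{sep}
-\Y^1_\infty(\gamma)\gtrsim|\gamma-\gamma_0|^2,\qquad-\Y^2_\infty(\alpha,\gamma_0)\gtrsim|\alpha-\alpha_0|^2,
\end{equation}
and both functions vanish at the true value. When the $B$ terms vanish, this gives the consistency of $\hat\gamma_n$ and then of $\hat\alpha_n$. \qed

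\medskip
\noindent{\bf Proof of Theorem~\ref{thm-dich}.}
(i) The matrix $K$ is block diagonal over connected components. Without feedback, we thus have $R^1_\ell=R_\ell^2=0$ for $Q$-almost every $\omega$, and Theorem~\ref{thm-limit} applies.

Now let $\nu=0$. By \eqref{d2}, $R_\ell^1=O(|\xi|^3)$, so $B_\ell^1=0$.
For $B^2_\ell$, fix $x,\alpha$ and $\gamma=\gamma_0$, and write $K^0=K[\Sigma_0(x)]$. With $\bw$ as before \eqref{psi-inf},
\[
R_\ell^2=\{a(\bx^\ell)-K(\bx^\ell)\bw\}^\top K(\bx^\ell)^{-1}\chi(\xi).
\]
The $i$th entry of the vector in braces vanishes at $\xi=0$. It involves only the states of the intervals $I_r$ that meet $I_i$.
Hence, for the configuration $\omega-s$, we have $\LL_xR_\ell^2=\sum_i\phi_i(s)$ with
\[
\phi_i(s)=\sum_{r;\,I_r\cap I_i\ne\emptyset}\ \sum_{m=1}^2c_{irm}1_{\{s\le\tau_r^m\}}\sum_j[(K^0)^{-1}]_{ij}1_{I_j}(s)[\Sigma_0]_{\psi(j)m},
\]
where the $c_{irm}$ are bounded and do not depend on $s$.
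The half-line $(-\infty,\tau_r^m]$ is a union of intervals $I_k$ of component $m$. None of them has $k=i$, because $\tau_r^m\le s_r<s_i'$.
The integral over $I_k$ of the sum in $j$ is $[(K^0)^{-1}K^0]_{ik}=0$. So $\int_\R\phi_i=0$.
Since $|\phi_i(s)|\lesssim e^{-\mu|s-s_i|}$, it follows that $\int_0^n\sum_i\phi_i(s)ds=O(1)$.
By (A4), $\int\LL_xR^2_\ell\,dQ=0$, and so $B^2_\ell(\cdot,\gamma_0)=0$.

(ii) We use (M1). At $\gamma=0$, $K=K[\Sigma_0]$ does not depend on the states. Put $u=u(\xi)=K^{-1}\chi(\xi)$ and $\kappa=\sqrt{1-\rho^2}/\rho$.
The diagonal of $\p_\gamma K$ vanishes, and $[\p_\gamma K]_{ij}=\kappa K_{ij}\{g(x_i)+g(x_j)\}$ for $i\ne j$.
If $\PP_i^\ell\ne0$, then $0\notin I_i$, so $[Ku]_i=0$, that is, $\sum_{j\ne i}K_{ij}u_j=-|I_i|u_i$.
From $\p_\gamma\Psi^1_\ell=-u^\top\p_\gamma K(\bx^\ell)u$ we therefore obtain, at $\gamma=0$,
\begin{equation}\label{R1}
\p_\gamma R_\ell^1=2\kappa\sum_i|I_i|u_i(\xi)^2\{g(x+\PP_i^\ell\xi)-g(x)\}.
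\end{equation}
Our choice of $g$ gives $\int g(x+\eta)\pi(dx)=|\hat\pi(v)|\cos(v\cdot\eta)$. Consequently,
\begin{equation}\label{beta}
\beta_\ell(\omega):=-\frac12\int\LL_x\p_\gamma R^1_\ell\,\pi(dx)=\kappa|\hat\pi(v)|\int\sum_i|I_i|u_i(\xi)^2\{1-\cos(v\cdot\PP_i^\ell\xi)\}\nu_0(d\xi)\ge0,
\end{equation}
and $\p_\gamma\Y^1_\ell(0)=\int\beta_\ell\,dQ$. We show that this is positive for suitable $O$ and $v$.

In the notation of Lemma~\ref{lem-decay}, $U$ now has nonnegative entries, and $[U^k]_{ij}=0$ unless $k\equiv\psi(i)-\psi(j)$ modulo $2$. The Neumann series has no cancellation:
\begin{equation}\label{neu}
|[K^{-1}]_{ij}|=(|I_i||I_j|)^{-1/2}\sum_{k\ge0}[U^k]_{ij}.
\end{equation}
Thus $u_i$ is a nonzero linear form in $\xi$ for every $i\in\mathcal C$. By feedback, the nonnegative quadratic form
$\int\sum_{i;\,\PP_i^\ell\ne0}|I_i|u_i(\xi)^2dQ$
is nonzero, so its zero set lies in a line. This form does not depend on $O$.
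The measure $\nu$ charges at most countably many lines through the origin. We can therefore choose $O$ so that $\nu_0$ charges neither this line nor the coordinate axes.
For almost every $v$, Fubini's theorem shows that $\cos(v\cdot\PP\xi)<1$ for $\nu_0$-almost every $\xi$ and all three nonzero values $\PP$ of $\PP_i^\ell$.
Since $\nu\ne0$, we get $\p_\gamma\Y^1_\ell(0)>0$.

Hence $\sup_{|\gamma|\le\epsilon}\Y^1_\ell<\max\Y^1_\ell$ for some $\epsilon>0$. By the uniform convergence of the contrast, $P(|\hat\gamma_n|\le\epsilon)\to0$.

(iii) If $\omega^1=\omega^2$, then $\mathcal C$ consists of the two intervals containing $0$, and their $\PP_i^0$ vanish.
Suppose that $Q(\omega^1\ne\omega^2)>0$. By shift invariance, with positive probability the first nonnegative point of $\omega^1\cup\omega^2$ belongs to only one component.
The interval starting at that point has $\PP_i^0\ne0$, and it overlaps the interval of the other component that contains $0$.
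Finally, if $\omega^1\cap\omega^2=\emptyset$, then every interval belongs to $\mathcal C$. \qed

\subsection{Asymptotic normality}

\noindent{\bf Proof of Theorem~\ref{thm-clt}.}
Assume at first only that $\ell_n\to\infty$ and $T_n\delta_n\to0$.
The estimators are consistent, and the remainders in \eqref{sc1} and \eqref{sc2} are $o_p(\sqrt{T_n})$.
The matrices $\II_\gamma$ and $\II_\alpha$ are positive definite by \eqref{sep}.

At $\gamma_0$, the first integrand in \eqref{sc1} is $\sum_m\p_\gamma[W\Sigma]_{mm}$.
By \eqref{W-id}, for fixed $x$ the $m$th summand integrates to zero over each observation interval of $X^m$. It is bounded and Lipschitz in $x$.
Freezing $X$ at the left end of each such interval shows that the integral is $O_p(T_n\sqrt{h_n})=o_p(\sqrt{T_n})$.

At $\alpha_0$, the first integral in \eqref{sc2} vanishes for every $\gamma$.
Since $\sup_\theta|\p_\gamma\MM_n[\p_\alpha\Psi^2_\infty]|=O_p(\sqrt{T_n})$, we may replace $\hat\gamma_n$ by $\gamma_0$ in this martingale.
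Taylor's formula and Theorem~\ref{thm-limit} with $k=2$ now give
\begin{align}
(\II_\gamma+o_p(1))\sqrt{T_n}(\hat\gamma_n-\gamma_0)&=-\frac{\MM_n[\p_\gamma\Psi^1_\infty](\theta_0)+\JJ_n[\p_\gamma R^1_{\ell_n}](\theta_0)}{2\sqrt{T_n}}+o_p(1),\label{ex1}\\
(\II_\alpha+o_p(1))\sqrt{T_n}(\hat\alpha_n-\alpha_0)&=\frac{\MM_n[\p_\alpha\Psi^2_\infty](\theta_0)+\JJ_n[\p_\alpha R^2_{\ell_n}](\alpha_0,\hat\gamma_n)}{\sqrt{T_n}}+o_p(1).\label{ex2}
\end{align}
Consider the martingale $T_n^{-1/2}\MM_n[(-\frac12\p_\gamma\Psi^1_\infty,\p_\alpha\Psi^2_\infty)](\theta_0)$.
Its predictable quadratic variation tends to $\Gamma_1$ by Lemma~\ref{lem-lln} and (A1). The expected sum of the fourth powers of its jumps is $O(T_n^{-1})$.
By the martingale central limit theorem \cite[Chapter VIII]{jac-shi03}, it converges in law to $N(0,\Gamma_1)$.

It remains to bound the $\JJ_n$ terms. The function $\bar\rho(\gamma)$ is continuous by (A2), and $\hat\gamma_n$ is consistent.
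Restricting $\gamma$ to a small ball around $\gamma_0$, we may thus use \eqref{R-bd} with any $\mu<\lambda$.
The $\JJ_n$ terms contribute $O_p(\sqrt{T_n}e^{-2\mu\ell_n})$ to \eqref{ex1} and $O_p(\sqrt{T_n}e^{-\mu\ell_n})$ to \eqref{ex2}.
For suitable $\mu$, these tend to zero under the respective conditions on $\ell_n$. \qed

\subsection{Proof of Proposition~\ref{prop-alt}}

For a shift of the alternating configuration, number the intervals so that $s_k=s_0+k/2$ and $0\in I_{-1}\cap I_0$.
Put $m=\psi(0)$ and $m'=3-m$. Under $Q$, $m$ is uniform on $\{1,2\}$.
We have $\PP_k^\ell=0$ for $k\le2\ell$ and $\PP_k^\ell=I$ for $k\ge2\ell+2$, while $\PP^\ell_{2\ell+1}$ is the projection on coordinate $m'$.

The matrix $K[\Sigma_0]$ is tridiagonal with entries $\rho/2,1,\rho/2$.
Let $c_\rho=(1-\rho^2)^{-1/2}$, so that $\rho=2q/(1+q^2)$ and $c_\rho=(1+q^2)/(1-q^2)$.
The inverse has entries $c_\rho(-q)^{|j-k|}$, and hence
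\[
u_k(\xi)=c_\rho(-q)^k(\xi_m-q\xi_{m'}),\qquad k\ge0 .
\]
In (M1) we have \eqref{R1}, and in (M2)
\[
\p_\alpha R^2_\ell=\sum_ku_k(\xi)\{f^{\psi(k)}(x+\PP_k^\ell\xi)-f^{\psi(k)}(x)\}.
\]
Shifting $k$ by $2\ell$ gives the exact identities
\begin{equation}\label{scal}
\p_\gamma R^1_\ell|_{\gamma=0}=q^{4\ell}\p_\gamma R^1_0|_{\gamma=0},\qquad\p_\alpha R^2_\ell=q^{2\ell}\p_\alpha R^2_0 .
\end{equation}
Set $b_1=-\p_\gamma B^1_0(0)/(2\II_\gamma)$ and $b_2=\p_\alpha B_0^2/\II_\alpha$.
In (M2), $\Y^2_\ell(\alpha)-\Y^2_\ell(0)=\II_\alpha(b_2q^{2\ell}\alpha-\alpha^2/2)$, which proves (i).
Assertion (ii) follows from \eqref{ex1}, \eqref{ex2}, \eqref{scal} and the convergence $T_n^{-1}\JJ_n[R^k_0]\to B_0^k$ with its derivatives.
The proof of Theorem~\ref{thm-dich}(ii) provides $(O,v)$ with $b_1>0$.

It remains to find $f$ with $b_2\ne0$. For $f=(f^1,0)$, summing the geometric series and averaging over $m$ gives
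\[
\int\p_\alpha R_0^2\,dQ=\frac{c_\rho q}2\Big[c_\rho q(\xi_1-\rho\xi_2)\{f^1(x+\xi)-f^1(x)\}-(\xi_2-q\xi_1)\{f^1(x_1+\xi_1,x_2)-f^1(x)\}\Big].
\]
Formula \eqref{b2} follows, because $c_\rho q(\xi_1-\rho\xi_2)-(\xi_2-q\xi_1)=-c_\rho(\xi_2-\rho\xi_1)$ and $\II_\alpha=c_\rho^2\int(f^1)^2d\pi$.

Suppose that $\p_\alpha B_0^2=0$ for all smooth $f$ with bounded derivatives. By linearity we may take $f^1(x)=e^{{\rm i}v\cdot x}$.
Apply $\LL_x$ to the last display, integrate against $\pi$, and divide by $\hat\pi(v)$. We find that
\[
\int(\xi_1-\rho\xi_2)(e^{{\rm i}v\cdot\xi}-1)\nu_0(d\xi)
\]
is the sum of a function of $v_1$ and a linear function of $v$, the latter coming from $\Lambda$.
Differentiating twice in $v_2$ shows that the finite signed measure $\xi_2^2(\xi_1-\rho\xi_2)\nu_0(d\xi)$ has zero Fourier transform.
So $\xi_2(\xi_1-\rho\xi_2)=0$ for $\nu_0$-almost every $\xi$. Exchanging the components gives $\xi_1(\xi_2-\rho\xi_1)=0$ as well.
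For $0<\rho<1$, these two equations force $\xi=0$, which contradicts $\nu\ne0$.

Hence $\p_\alpha B^2_0\ne0$ for some $f$. Adding a constant to $f$ does not change $\p_\alpha B_0^2$, so we can also ensure $\int|f|^2d\pi>0$. \qed

\subsection{Proof of Proposition~\ref{prop-ren}}

By \eqref{R1}, $\LL_x\p_\gamma R^1_\ell$ is bounded and Lipschitz in $x$, uniformly in $\omega$ and $\ell$.
For the Ornstein--Uhlenbeck process, covariances of such functions at time distance $t$ are $O(e^{-t})$.
Replacing this function by its $\pi$-mean therefore changes its time integral by $O_p(\sqrt{T_n})$, and \eqref{ex1} becomes
\begin{equation}\label{ren1}
(\II_\gamma+o_p(1))\sqrt{T_n}\hat\gamma_n=\frac{\sqrt{T_n}}n\int_0^n\beta_{\ell_n}(\Pi-s)ds+O_p(1).
\end{equation}

Since $\Lambda=0$, $\nu_0$ is not carried by a line. For almost every $v$, neither is the equivalent measure $\{1-\cos(v\cdot\xi)\}\nu_0(d\xi)$.
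Let $I_j$ contain $0$, and let $I_i$ be a first interval with $s_i\ge\ell+\bar\zeta$, so that $\PP_i^\ell=I$.
Keeping only the $i$th term in \eqref{beta} gives $\beta_\ell\gtrsim[K^{-1}]_{ij}^2$.

Call a nonempty intersection $\mathsf c$ of two intervals of different components a \emph{cell}, and put $y(\mathsf c)=\log\{\bar\zeta/(\rho|\mathsf c|)\}>0$.
The corresponding entry of $U$ is at least $e^{-y(\mathsf c)}$.
If the components have no common point in $[0,\ell+3\bar\zeta]$, then consecutive cells in this window share an interval.
Then $j$ is joined to $i$ by a path whose edges are distinct cells meeting the window.
The independent stationary components almost surely have no common point. Thus \eqref{neu} gives, with probability tending to one,
\[
\beta_{\ell_n}(\Pi-s)\gtrsim\exp\Big\{-2\sum_{\mathsf c\cap[s,s+\ell_n+3\bar\zeta]\ne\emptyset}y(\mathsf c)\Big\}\qquad\text{for all }s\in[n/2,n].
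\]
Each cell appears in this sum for a set of $s$ of length at most $\ell_n+4\bar\zeta$. Jensen's inequality on $[n/2,n]$ yields
\[
\frac1n\int_0^n\beta_{\ell_n}(\Pi-s)ds\gtrsim\exp\{-4(\ell_n+4\bar\zeta)Y_n\},\qquad Y_n=\frac1n\sum_{\mathsf c\subset[n/3,2n]}y(\mathsf c).
\]

A cell shorter than $\underline\zeta$ has its endpoints in different components.
For the stationary configuration, independence implies that the mean number per unit time of such pairs of points with distance in $dr$ is a constant times $dr$.
Since $\int_0^1|\log r|dr<\infty$, the ergodic theorem gives $Y_n\TOP\bar y$ for a constant $\bar y\in(0,\infty)$.
The first term on the right of \eqref{ren1} is therefore $\gtrsim\sqrt{T_n}e^{-5\bar y\ell_n}$ with probability tending to one. Any $c<1/(10\bar y)$ has the required property. \qed

\end{document}
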